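# A SQUARE-ROOT LAW FOR FALSE ALARMS IN LOW-COMPLEXITY ECHO DETECTION WITH WHITE INPUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$ active taps of a finite impulse response of length $d$ can be sought by comparing $d$ cross-correlations with one threshold. We ask how large the total false alarm probability can be, over all channels, when input and noise are white and Gaussian. At nominal Bonferroni level $\tau$, the answer in the large-sample limit is $\tau+\sqrt{\tau n/d}$, up to a logarithmic factor from below and a factor $C_\varepsilon n^\varepsilon$ from above. It never exceeds a constant times $\sqrt\tau$. We also find the sample size needed for exact detection when $d\to\infty$, $n\le d/2$, and the ratio $\rho$ of the weakest tap to the output standard deviation tends to zero. Asymptotically, $2(\sqrt{\log d}+\sqrt{\log n})^2/\rho^2$ samples suffice for every channel, and the constant 2 is optimal for this test.

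## 1. INTRODUCTION

Consider the finite impulse response (FIR) model

$$y(t)=\sum_{k=1}^d\theta_k u(t-k)+e(t),\qquad t=1,\dots,N. \tag{1}$$

Here $u$ and $e$ are independent white Gaussian sequences with variances $1$ and $\sigma^2\ge0$. The lag $k$ is *active* if $\theta_k\ne0$, and we call $(\theta,\sigma)$ a *channel*. In multipath propagation the active lags are the echo delays.

Gustafsson (1997) replaced the covariance matrix of the regressors by its diagonal in an Akaike-type criterion. The search over $2^d$ structures then reduces to comparing each cross-correlation with a threshold. He noted that the total confidence level of the resulting multiple test was unknown. We ask what that level is for the worst channel, and how many samples the worst channel requires.

The difficulty comes from the FIR structure. The sample autocorrelation of $u$ is essentially an even function. Two taps placed symmetrically around lag $k$ therefore disturb the estimate at $k$ through the same random term, and the variance there can double. We call such lags *ghosts*. A channel can have of order $n$ ghosts, and a union bound then loses a factor of two in the exponent.

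Earlier work covers the following.

1. *Correlation analysis.* The variance at each lag follows from the formula of Bartlett (1955). Xiao and Wu (2011) prove a Gumbel limit for the largest error in the sample autocovariances of a fixed process. For a fixed process the extra variance dies out at large lags, so the worst case is not seen. Bands based on estimated Bartlett variances (Hassler *et al.* 2025) use a separate threshold at each lag and give a different test.

2. *Support recovery.* For regression matrices with independent Gaussian entries, the sample size in the abstract is known to suffice for thresholding (Fletcher *et al.* 2009, 2011). Gao and Stoev (2020) treat dependent errors with a common marginal distribution. Neither model has ghosts. For convolution matrices, the restricted isometry results of Haupt *et al.* (2010) and Krahmer *et al.* (2014) give recovery guarantees without sharp constants.

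We know of no earlier determination of the worst-case level, or of the sharp sample size for FIR regressors.

Whiteness of the input is needed. With input covariance $r$, the estimate at lag $k$ tends to $\sum_j\theta_jr(k-j)/r(0)$, so even one tap produces false echoes. Theorem 6 of Gustafsson (1997) must be read with this restriction.

## 2. NOTATION

Put $\theta_k=0$ outside $1,\dots,d$, and let $\sigma_y^2=\|\theta\|_2^2+\sigma^2>0$. Define

$$f_N(k)=\frac1N\sum_{t=1}^Nu(t-k)y(t),\quad D_N(k)=\frac1N\sum_{t=1}^Nu(t-k)^2,\quad \hat\sigma_y^2=\frac1N\sum_{t=1}^Ny(t)^2 .$$

The diagonal estimate of $\theta_k$ is $f_N(k)/D_N(k)$. With the penalty $\gamma(N)=\hat\sigma_y^2x^2/N$ per parameter, the simplified criterion keeps the lags for which

$$T(k)=\frac{\sqrt N\,|f_N(k)|}{\hat\sigma_y\sqrt{D_N(k)}}>x. \tag{2}$$

The test is scale invariant, so **we take $\sigma_y=1$ in all proofs**. The errors $Z_k=\sqrt N(f_N(k)-\theta_k)$ then satisfy

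$$\operatorname{Var}Z_k=1+v_k,\qquad v_k=\sum_{|h|<N}\Big(1-\frac{|h|}N\Big)\theta_{k+h}\theta_{k-h}, \tag{3}$$

by the Gaussian fourth moment formula. Let $w_k=\sum_h|\theta_{k+h}\theta_{k-h}|$. With at most $n$ active taps,

$$|v_k|\le w_k\le1,\qquad \sum_kw_k\le\|\theta\|_1^2\le n. \tag{4}$$

We write $\phi$ and $Q$ for the standard normal density and upper tail. For $z\ge0$, the function $Q(z)e^{z^2/2}$ decreases and $z\le\phi(z)/Q(z)\le z+1$. The letters $C,c$ denote positive constants, absolute unless otherwise indicated. For finite nonempty sets of integers, put

$$V(K,S)=|K-S|\,|K+S|/|S|,$$

where $K\pm S=\{k\pm s:k\in K,\ s\in S\}$.

## 3. OUTLINE AND SUMMARY

The nominal and the true level of (2) are

$$\tau=2dQ(x),\qquad \alpha=\lim_{N\to\infty}P(\text{some inactive lag is kept}).$$

**Total level.** Let $d\ge3$, $2\le n\le d$, $\tau\le1$ and $p=\tau n/d$. The supremum over channels with at most $n$ active taps satisfies, for every $\varepsilon>0$,

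$$c\Big(\tau+\frac{\sqrt p}{\log(e/p)}\Big)\le\sup\alpha\le\min\big\{C\sqrt\tau,\ \tau+C_\varepsilon n^\varepsilon\sqrt p\big\}. \tag{5}$$

For fixed $\tau$ and $n\le d^{1-\delta}$, the nominal level is thus valid for all channels as $d\to\infty$. For $n$ proportional to $d$, the worst level is $\tau^{1/2+o(1)}$ as $\tau\to0$, however large $d$ is.

**Sample size.** Suppose that $n\le d/2$ taps are active, each with $|\theta_k|\ge\rho\sigma_y$, where $d\to\infty$ and $\rho\to0$. The worst-case sample size for exact detection by (2) is asymptotically

$$N_*=\frac{2(\sqrt{\log d}+\sqrt{\log n})^2}{\rho^2}. \tag{6}$$

Ghosts therefore change the confidence level, but cost no samples to first order. A union bound with doubled variance would give $2N_*$.

Both results rest on one observation. In the Gaussian limit, the error at lag $k$ is $(X_k+Y_k)/\sqrt2$, where $X$ and $Y$ have unit variance. Sliding $X$ and $Y$ in opposite directions does not change their joint law. Each pair $(X_a,Y_b)$ meets for at most one shift. Averaging over shifts thus replaces the union bound by a count of large pairs.

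## 4. PROOF OF THE SQUARE-ROOT LAW

The theorem below gives (5). It uses three lemmas, which are proved after it:

- a bound obtained by averaging over shifts;
- a bound on the number of large coordinates of a Gaussian vector;
- a partition of the ghosts into classes that admit many shifts.

**Theorem 1.** Let $d\ge3$, $1\le n\le d$, $\tau=2dQ(x)\le1$ and $p=\tau n/d$.

(a) If a channel has at most $n$ active taps, contained in $\ell\le d$ consecutive lags, then for every $\varepsilon>0$,

$$\alpha\le\tau+\min\big\{C\sqrt{\tau\ell/d},\ C_\varepsilon n^\varepsilon\sqrt p\big\}.$$

(b) If $n\ge2$, some channel with at most $n$ active taps has $\alpha\ge c\big(\tau+\sqrt p/\log(e/p)\big)$.

*Proof:* By the central limit theorem for finitely dependent sequences, $Z$ converges in law to

$$G_k=\sum_j\theta_jW_{|k-j|}+\sigma\zeta_k. \tag{7}$$

The $W_h$ and $\zeta_k$ are independent centred Gaussians of variance 1, except that $W_0$ has variance 2. Since $D_N(k)$ and $\hat\sigma_y$ tend to 1, we have $\alpha=P(\max_{k\text{ inactive}}|G_k|>x)$.

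*Part (a).* Take independent standard white Gaussian sequences $\xi,\zeta',\zeta''$ on the integers, and set

$$X_a=\sum_j\theta_j\xi_{a-j}+\sigma\zeta'_a,\qquad Y_b=\sum_j\theta_j\xi_{j-b}+\sigma\zeta''_b .$$

Each of these is $N(0,1)$, and $(X_k+Y_k)/\sqrt2$ has the law of the process $G$. Shift the indices of $\xi$ and $\zeta'$ by $-s$ and that of $\zeta''$ by $s$. This shows that $(X_{k-s}+Y_{k+s})/\sqrt2$ has the same law for every $s$. Lemma 2 then gives, for all $K$ and $S$,

$$P\big(\max_{k\in K}|G_k|>x\big)\le C\sqrt{V(K,S)Q(x)}. \tag{8}$$

Let $K$ be the interval containing the active taps, and let $S=\{0,\dots,\ell-1\}$. Then $V(K,S)\le4\ell$. Lags outside $K$ have $w_k=0$ and contribute at most $\tau$. This proves the first bound.

For the second bound we may assume $x^2\ge6$, since otherwise $p=2nQ(x)\ge c$. Fix $\eta\in(0,1/2)$. The function $v\mapsto Q(x/\sqrt{1+v})$ is convex on $[0,1]$, because $x^2\ge3(1+v)$. By (4), the lags with $w_k\le\eta$ contribute at most

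$$\sum_k\Big[2Q(x)+\frac{2w_k}\eta Q\Big(\frac x{\sqrt{1+\eta}}\Big)\Big]\le\tau+C_\eta nQ(x)^{1-\eta}\le\tau+C_\eta n^\eta\sqrt p .$$

Lemma 5 divides the other lags into at most $C_\eta n^\eta$ classes, each with $V\le C_\eta n^{1+\eta}$. By (8) they contribute at most $C_\eta n^{3\eta/2}\sqrt p$. Now take $\eta$ small.

*Part (b).* The channel $\theta=0$ has $\alpha\ge1-e^{-\tau}\ge\tau/2$. It remains to attain $c\sqrt p/L$, where $L=\log(e/p)$.

Let $\nu$ be the largest even integer not exceeding $\min\{n,(d+1)/2\}$, so that $\nu\ge n/4$. Use the comb

$$\theta_1=\theta_3=\dots=\theta_{2\nu-1}=\sqrt{q/\nu},\qquad\sigma^2=1-q. \tag{9}$$

Consider the inactive lags $k=\nu+2i$ with $|i|\le\nu/(4L)$. Their number $M$ satisfies $n/(16L)\le M<n$. At each of them, the sum in (7) has variance

$$q(2-2|i|/\nu)\ge q\big(2-1/(2L)\big).$$

Define $x_0\in[0,x)$ by $Q(x_0)=1/(2M)$, and choose $q=1-x_0^2/x^2$. Then $x-\sigma x_0=qx$. With probability at least $1/3$, the largest of the $M$ variables $\zeta_k$ exceeds $x_0$. This event and the maximizing lag are independent of $W$. Hence

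$$\alpha\ge\tfrac13Q(z),\qquad z^2=\frac{x^2-x_0^2}{2-1/(2L)} .$$

Moreover, $x^2-x_0^2\le2\log\big(Q(x_0)/Q(x)\big)\le2\log(16L/p)$. Since $\log(16L/p)\le CL$, we get $z^2\le\log(16L/p)+C$. It follows that $Q(z)\ge c\sqrt p/L$. □

**Lemma 2.** Let $X_a$, $a\in K-S$, and $Y_b$, $b\in K+S$, be jointly Gaussian, each $N(0,1)$. For $x\ge0$,

$$\frac1{|S|}\sum_{s\in S}P\big(\max_{k\in K}|X_{k-s}+Y_{k+s}|>\sqrt2x\big)\le C\sqrt{V(K,S)Q(x)} .$$

*Proof:* By symmetry we may drop the absolute value. The map $(k,s)\mapsto(k-s,k+s)$ is injective. The number of shifts with an exceedance is therefore at most

$$\Pi=\#\{(a,b):X_a+Y_b>\sqrt2x\}.$$

Let $R>0$ and $\lambda(z)=1+(z-x/\sqrt2)^2$. Let $\mathcal E$ be the event that

$$\#\{b:Y_b\ge z\}\le R\lambda(z)|K+S|Q(z)\quad\text{for all real }z.$$

Summing Lemma 3 over unit intervals gives $P(\mathcal E^c)\le C/R$.

On $\mathcal E$, use this bound at $z=\sqrt2x-X_a$ for each $a$, and note that $\lambda(\sqrt2x-z)=\lambda(z)$. With independent standard normals $g,g'$ we obtain

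$$E[\Pi;\mathcal E]\le R\,|K+S|\,|K-S|\;E\big[\lambda(g);\,g+g'>\sqrt2x\big].$$

After a rotation, the last expectation equals $E[1+(g-x+g')^2/2;\ g>x]\le CQ(x)$. The average in the lemma is thus at most $C/R+CR\,V(K,S)Q(x)$. Optimizing over $R$ completes the proof. □

The next lemma is a local form of a Gaussian Simes inequality of Wei (2026). We include a short proof, which adapts the telescoping argument of Benjamini and Yekutieli (2001).

**Lemma 3.** Let $Y_1,\dots,Y_m$ be jointly Gaussian, each $N(0,1)$. For real $b$ and $R>0$,

$$P\big(\#\{i:Y_i\ge z\}\ge RmQ(z)\text{ for some }z\in[b,b+1]\big)\le C/R .$$

*Proof:* For $b<1$ the event is empty once $R>1/Q(2)$. So let $b\ge1$, and put

$$J=\lceil b\rceil,\qquad z_j=b+j/J,\qquad M_j=\frac{\#\{i:Y_i\ge z_j\}}{mQ(z_j)},\qquad0\le j\le J.$$

Since $Q(z_j)\le e^3Q(z_{j+1})$, it suffices to show $P(\max_jM_j\ge2R)\le19/R$ for $R\ge1$.

Let $\Psi_j=\min\{1,(\max_{l\le j}M_l/R-1)_+\}$ and $\Psi_{-1}=0$. If $\Psi_j>\Psi_{j-1}$, then $M_j>R$. Summation by parts gives

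$$R\,E\Psi_J\le\sum_{j=0}^JE\,M_j(\Psi_j-\Psi_{j-1})\le1+\sum_{j<J}E\,(M_j-M_{j+1})\Psi_j. \tag{10}$$

Fix $i$ and $j$, and let $h(z)=E[\Psi_j\mid Y_i=z]$. Write $Y_a=r_aY_i+Y'_a$, with $Y'$ independent of $Y_i$. Raise $Y_i$ from $z\ge b$ to $z'$. Then $Y_a$ can drop below $z_l$ only if $r_a<0$ and

$$z_l+|r_a|z\le Y_a'<z_l+|r_a|z' .$$

On $[1,\infty)$, a centred normal density of variance at most 1 is bounded by $\phi$. The probability of such a drop is therefore at most

$$(z'-z)|r_a|e^{-|r_a|b^2}\phi(z_l)\le3(z'-z)Q(z_l)/b .$$

There are at most $3b$ levels, so $h(z)-h(z')\le9(z'-z)$. Thus $h(z)+9z$ is nondecreasing on $[b,\infty)$, and

$$E[\Psi_j\mid Y_i\ge z_j]-E[\Psi_j\mid Y_i\ge z_{j+1}]\le9(\mu_{j+1}-\mu_j),$$

where $\mu_j=E[Y_i\mid Y_i\ge z_j]\in[z_j,z_j+1]$. The average of the left side over $i$ is $E(M_j-M_{j+1})\Psi_j$. Hence (10) is at most $1+18$. □

**Remark 4.** Corollary 3.2 of Wei (2026) implies that, with probability at least $1-e/R$, one has $\#\{i:|Y_i|\ge z\}\le2RmQ(z)$ for all $z\ge0$. Counting pairs with $|X_a|+|Y_b|>\sqrt2x$ then bounds the average in Lemma 2 by $e/R+4RVQ(x)$. With $V\le4d$, this gives the explicit bound $\alpha\le10\sqrt\tau$ for every channel.

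**Lemma 5.** Let $\eta\in(0,1)$. Suppose that at most $n$ taps are active, and let $K\subset\{k:w_k>\eta\}$ lie in $\ell$ consecutive integers. Then $K$ can be partitioned into at most $C_\eta n^\eta$ classes $K'$, each having a set $S\subset\{0,\dots,\ell-1\}$ with $V(K',S)\le C_\eta n^{1+\eta}$.

*Proof:* We use the asymmetric Balog–Szemerédi–Gowers theorem (Tao and Vu 2006, Theorem 2.35) in the following form.

> Let $A,B$ be finite nonempty sets of integers with $\|1_A*1_B\|_2^2\ge2\beta|A||B|^2$ and $|A|\le L|B|$, where $0<\beta\le1$ and $L\ge10$. For $\varepsilon>0$ put $P=C_\varepsilon\beta^{-C_\varepsilon}L^\varepsilon$. There is a set $H=-H$ such that $|H|\le P|A|$, the set $H+H$ is covered by at most $P$ translates of $H$, and some translate of $H$ contains at least $|B|/P$ elements of $B$.

Let $a_j=|\theta_j|$, and let $B$ be any nonempty subset of $\{2k:k\in K\}$. By Cauchy–Schwarz and Plancherel,

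$$\eta|B|\le\sum_{b\in B}(a*a)(b)\le\|1_B*a\|_2 .$$

The entries $a_j\le\eta/(2\sqrt n)$ contribute at most $\eta|B|/2$ to this norm. Divide the other entries into $r\le1+\log_2(2\sqrt n/\eta)$ dyadic level sets. On such a set $A$ we have $a_j\le2|A|^{-1/2}$. One of them therefore satisfies

$$\|1_A*1_B\|_2\ge\eta|A|^{1/2}|B|/(4r).$$

The theorem applies with $L=10n$ and $\beta=\eta^2/(32r^2)$, so $P\le C_{\varepsilon,\eta}n^{2\varepsilon}$. Remove from $B$ the part lying in the translate of $H$, and repeat. Since $|K|\le n/\eta$, this exhausts $K$ with at most $1+P\log(n/\eta)$ classes.

Take one class $K'$ and its set $H$. Let $h$ be the largest number of points of $H$ in $2\ell$ consecutive integers. At least half of those points have the same parity. They form a translate of $\{2s:s\in S\}$, where $S\subset\{0,\dots,\ell-1\}$ and $h/2\le|S|\le|H|$.

For either sign, the numbers $2(k\pm s)$ lie in a translate of $H+H$ and within $4\ell$ consecutive integers. Thus $|K'\pm S|\le2Ph\le4P|S|$, and $V(K',S)\le16P^3n$. Take $\varepsilon=\eta/6$. □

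## 5. PROOF OF THE SAMPLE SIZE FORMULA

The channel now varies with $N$, and $N$ may be as small as a multiple of $n\log d$. The limit (7) is then no longer available.

Collect the inputs and the normalized noise samples in a standard Gaussian vector $\xi$. Write $y=H\xi$ and $(u(t-k))_{t=1}^N=U_k\xi$. Let $A_k$ be the symmetric part of $U_k^TH/\sqrt N$. Then

$$Z_k=\xi^TA_k\xi-\operatorname{tr}A_k,\qquad\|A_k\|_F\le1,\qquad\|A_k\|\le\sqrt{\kappa/N}, \tag{11}$$

where $\|\cdot\|_F$ and $\|\cdot\|$ are the Frobenius and operator norms, and

$$\kappa=\sigma_y^{-2}\Big(\sigma^2+\max_\omega\Big|\sum_j\theta_je^{ij\omega}\Big|^2\Big)$$

is the peak-to-average ratio of the output spectrum. With at most $n\ge1$ active taps, $1\le\kappa\le n$.

We use the Hanson–Wright inequality (Rudelson and Vershynin 2013) together with a union bound. For at most $M$ matrices $B_i$, where $M\ge2$,

$$\max_i|\xi^TB_i\xi-\operatorname{tr}B_i|\le C\Big(\sqrt{\log M}\max_i\|B_i\|_F+\log M\max_i\|B_i\|\Big) \tag{12}$$

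holds in the mean, and also with probability at least $1-1/M$.

**Theorem 6.** Consider a sequence of channels with at most $n$ active taps, and deterministic sets of lags $J$. Suppose that $1\le n\le m$, $|J|\le m$, $N\ge n\log m$, $m\to\infty$ and $N/\log m\to\infty$. Then for every $\varepsilon>0$,

$$P\Big(\max_{k\in J}|Z_k|>(1+\varepsilon)\sigma_y\sqrt{2\log m}\Big)\to0 .$$

*Proof:* Fix $\eta\in(0,1/2)$. We show that the maximum is at most $(1+C\eta)\sqrt{2\log m}$ with probability tending to one. Note that $\operatorname{Var}\hat\sigma_y^2\le2\kappa/N\to0$.

*Case 1: lags with $\sum_{|j-k|<N}\theta_j^2\le\eta^2$.* Write $y=y_k'+y_k''$, where $y_k'=H_k'\xi$ is the output of the taps with $|j-k|<N$. We have $\|H_k'\|_F\le\eta\sqrt N$ and $\|H_k'\|\le\eta\sqrt n$. By (12), with probability tending to one, all these lags satisfy $\|y_k'\|_2\le C\eta\sqrt N$, and the centred contribution of $y'_k$ to $Z_k$ is at most $C\eta\sqrt{\log m}$.

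The vector $y_k''$ is independent of $U_k\xi$. Its contribution is therefore a standard normal variable times $\|y_k''\|_2/\sqrt N\le\hat\sigma_y+C\eta$. A union bound finishes this case.

*Case 2: the other lags.* Partition the integers into intervals of length $N$. Each remaining lag lies in or next to an interval on which $\sum\theta_j^2>\eta^2/3$. These lags are thus covered by $C_\eta$ intervals of length $\ell=\lfloor\eta^2N\rfloor$. We may assume that $J$ lies in one of them.

Let $G$ be the centred Gaussian vector with the covariance of $Z$. By Lemmas 7 and 8 below, it suffices to bound $E\max_J|G_k|$. This maximum has variance at most 2, so a bound holding with probability tending to one is enough.

Take three independent arrays $\Xi,\Xi',\Xi''$ of independent standard normals, and set

$$X_k=\frac1{\sqrt N}\sum_{t=1}^N\Big[\sum_j\theta_j\Xi(t-k,t-j)+\sigma\Xi'(t-k,t)\Big],$$

$$Y_{k,s}=\frac1{\sqrt N}\sum_{t=s+1}^{s+N}\Big[\sum_j\theta_j\Xi(t-j,t-k)+\sigma\Xi''(t,t-k)\Big].$$

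Each of these is $N(0,1)$. The variables $(\Xi(a,b)+\Xi(b,a))/\sqrt2$ have the same covariances as the products $u(a)u(b)$, and similarly for the noise terms. We may therefore take $G_k=(X_k+Y_{k,0})/\sqrt2$.

Add $s$ to the first argument of all three arrays. This shows that $(X_{k-s}+Y_{k+s,s})/\sqrt2$ also has the law of $G$. For $0\le s<\ell$, the difference $Y_{k+s,s}-Y_{k+s,0}$ has variance $2s/N\le2\eta^2$. For $S\subset\{0,\dots,\ell-1\}$, Lemma 2 now gives

$$P\big(\max_{k\in K'}|G_k|>x+2\eta\sqrt{\log m}\big)\le C\sqrt{V(K',S)Q(x)}+2|K'|m^{-2}.$$

Take $x^2=2(1+4\eta)\log m$, and sum over the classes that Lemma 5 provides for $\{k\in J:w_k>\eta\}$. The total is at most $C_\eta m^{-\eta/2}+2/m$. The other lags in $J$ have variance at most $1+\eta$, and a union bound handles them. □

The following comparison is of a known type (Chatterjee 2005, Nourdin *et al.* 2014).

**Lemma 7.** Let $Z_k=\xi^TA_k\xi-\operatorname{tr}A_k$ for at most $2m$ symmetric matrices with $\|A_k\|_F\le1$, where $m\ge2$. Let $G$ be centred Gaussian with the same covariance, and put

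$$\Delta=E\max_{k,l}|\xi^TA_kA_l\xi-\operatorname{tr}A_kA_l|.$$

Then $|E\max Z_k-E\max G_k|\le C\sqrt{\Delta\log m}$ and $\operatorname{Var}(\max Z_k)\le4(1+\Delta)$. Absolute values are covered by using the matrices $\pm A_k$.

*Proof:* The function $F(z)=\beta^{-1}\log\sum_ke^{\beta z_k}$ is within $\beta^{-1}\log2m$ of the maximum, and $\sum_{k,l}|\partial_{kl}F|\le2\beta$. Take $G$ independent of $Z$. Gaussian integration by parts gives

$$\frac d{dt}EF(\sqrt tZ+\sqrt{1-t}\,G)=\sum_{k,l}E\big[\partial_{kl}F\cdot(\xi^TA_kA_l\xi-\operatorname{tr}A_kA_l)\big].$$

This is at most $2\beta\Delta$ in modulus. Integrate and optimize over $\beta$. The Gaussian Poincaré inequality bounds the variance by $E\max_k\|2A_k\xi\|_2^2\le4(1+\Delta)$. □

When $\kappa$ is of order $n$, inequality (12) gives only $\Delta=O(1)$. To improve this we use the principle, familiar from Chang (2002), that the large Fourier coefficients of a sparse sequence are generated by few frequencies.

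**Lemma 8.** Under the assumptions of Theorem 6, if $J$ lies in $N$ consecutive integers, then $\Delta\to0$ for the matrices $A_k$, $k\in J$.

*Proof:* Fix $\delta\in(0,1)$. We claim that, for large $m$, the set $J$ splits into $e^{o(\log m)}$ classes within which

$$\|A_k-A_{k'}\|\le C\delta/\sqrt{\log m}. \tag{13}$$

Assume this, and choose a representative of each class. By (11) and (12), products of representatives contribute $o(1)$ to $\Delta$. Replacing a product $A_kA_l$ by the product of its representatives changes it by at most $C\delta/\sqrt{\log m}$ in Frobenius norm and $C\delta/\log m$ in operator norm. By (12) these changes contribute at most $C\delta$. Since $\delta$ is arbitrary, the lemma follows.

If $N\ge\delta^{-2}n\log m$, one class suffices by (11). So assume $N/n<\delta^{-2}\log m$, which forces $n\to\infty$.

*Reduction to frequencies.* Let $k'=k+h$ with $0\le h\le\delta^2n$, and consider $U_k^TH-U_{k'}^TH$. There are $2h$ rows in which only one of the two terms is present. They have unit length and contribute at most $\sqrt{2h}$ to the norm. In the common rows the noise columns contribute at most 2. What remains is convolution by $\theta_j-\theta_{j+h}$, restricted to at most $N$ consecutive rows.

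Cut $\theta$ into pieces $\theta^b$ on consecutive intervals of length $N$. Put

$$M=3N,\quad\omega=e^{2\pi i/M},\quad\Theta_b(r)=\sum_j\theta^b_j\omega^{jr},\quad\Phi(r)=\sum_b|\Theta_b(r)|^2\le n .$$

Let $\Gamma_b$ be the part of the convolution matrix that comes from $\theta^b$. Within one residue class of $b$ modulo 3, these matrices use disjoint columns. Also, $\Gamma_b\Gamma_b^T$ is a principal submatrix, on the same rows for all $b$, of the $M\times M$ circulant with eigenvalues $|1-\omega^{hr}|^2|\Theta_b(r)|^2$. Consequently

$$\sqrt N\|A_k-A_{k'}\|\le\sqrt{2h}+2+3\max_r|1-\omega^{hr}|\sqrt{\Phi(r)}. \tag{14}$$

To obtain (13), it suffices to make $|1-\omega^{hr}|\le6\delta$ on $\Omega=\{r\bmod M:\Phi(r)>\delta^2n\}$.

*Generating $\Omega$.* Let $\Lambda\subset\Omega$ be maximal such that $r_1+r_2=r_3+r_4$ modulo $M$ has only trivial solutions in $\Lambda$. Every polynomial $g(j)=\sum_{r\in\Lambda}a_r\omega^{jr}$ then satisfies $\sum_{j\bmod M}|g(j)|^4\le2M\|a\|_2^4$. By duality and Hölder's inequality,

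$$\sum_{r\in\Lambda}|\Theta_b(r)|^2\le\sqrt{2M}\,\|\theta^b\|_{4/3}^2\le\sqrt{2Mn}\,\|\theta^b\|_2^2 .$$

Summing over $b$ gives $|\Lambda|\le\delta^{-2}\sqrt{6N/n}=O(\sqrt{\log m})$.

By maximality, each $r\in\Omega$ satisfies $r=r_1+r_2-r_3$ or $2r=r_1+r_2$, with all $r_i\in\Lambda$. In both cases $2r$ is a signed sum of at most six elements of $\Lambda$.

Classify the lags $k$ by the following data:

- the parity of $k$;
- the block containing $k$, in a partition into blocks of length $\lfloor\delta^2n\rfloor$;
- for each $r\in\Lambda$, the arc containing $\omega^{\lfloor k/2\rfloor r}$, in a partition of the circle into $\lceil2\pi/\delta\rceil$ equal arcs.

There are $e^{O(\sqrt{\log m})}$ classes. Within a class, $h$ is even and $|1-\omega^{(h/2)r}|\le\delta$ on $\Lambda$. Hence $|1-\omega^{hr}|\le6\delta$ on $\Omega$. □

**Theorem 9.** Consider a sequence of channels with exactly $n$ active taps, $1\le n\le d/2$, each satisfying $|\theta_k|\ge\rho\sigma_y$. Let $d\to\infty$ and $\rho\to0$, and define $N_*$ by (6).

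(a) Fix $\varepsilon>0$. If $N\ge(1+2\varepsilon)^2N_*$, then test (2) with $x=(1+\varepsilon)\sqrt{2\log d}$ selects exactly the active lags with probability tending to one.

(b) Suppose also that all active taps have $|\theta_k|=\rho\sigma_y$, that $\kappa\rho^2\to0$, and that $\log\kappa=o(\log d)$. If $N/N_*\to\lambda\in(0,1)$, then with probability tending to one no threshold selects exactly the active lags.

*Proof:* Put $a=\sqrt{2\log d}$ and $b=\sqrt{2\log n}\le a$. In both parts $N/\log d\to\infty$, so (12) gives $\max_k|D_N(k)-1|\to0$ in probability.

*Part (a).* Since $n\rho^2\le1$, we have $N\ge2n\log d$, and $\hat\sigma_y\to1$ in probability. Theorem 6 with $m=d$ shows that all inactive lags have $T(k)\le(1+o_P(1))a$.

For the active lags, use Theorem 6 with $m=\max\{n,\lceil\log d\rceil\}$. It gives $\max|Z_k|\le b+o_P(a)$. Since $\rho\sqrt N\ge(1+2\varepsilon)(a+b)$, all active lags have $T(k)\ge(1+2\varepsilon-o_P(1))a$.

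*Part (b).* We first show that, for any deterministic nonempty set $J$ and signs $\epsilon_k$,

$$\max_{k\in J}\epsilon_kZ_k=\sqrt{2\log|J|}+o_P(a). \tag{15}$$

Here $\kappa\log d/N\to0$, so (11) and (12) give $\Delta\to0$. By Lemma 7 it suffices to evaluate $E\max_J\epsilon_kG_k$.

The weights $(1-|h|/N)_+$ in (3) are the Fourier coefficients of a probability measure, the Fejér kernel. Thus $v_k$ is an average over $\omega$ of

$$e^{-ik\omega}\sum_j\theta_je^{ij\omega}\theta_{2k-j}.$$

Each such sequence has $\ell^2$ norm at most $\sqrt\kappa$. Hence $\sum_kv_k^2\le\kappa$.

Let $\Sigma$ be the covariance matrix of $Z$. For real coefficients $c_k$,

$$\operatorname{Var}\sum_kc_kZ_k\le\frac{2\|H\|^2}N\Big\|\sum_kc_kU_k\Big\|_F^2\le2\kappa\sum_kc_k^2 .$$

Therefore $\sum_l\Sigma_{kl}^2\le2\kappa\Sigma_{kk}\le4\kappa$.

Fix a small $\eta>0$. At most $\kappa/\eta^2=d^{o(1)}$ lags have $|v_k|>\eta$, and their largest $|G_k|$ has mean $o(a)$. The others have variance at most $1+\eta$. This gives the upper bound $\sqrt{2(1+\eta)\log|J|}+o(a)$.

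For the lower bound we may assume $|J|\ge2\kappa/\eta^2$, since otherwise $\log|J|=o(\log d)$ and the mean is nonnegative. A greedy choice gives at least $c\eta^2|J|/\kappa$ lags with $|v_k|\le\eta$ and pairwise $|\Sigma_{kl}|\le\eta$. Sudakov–Fernique comparison with independent variables of variance $1-2\eta$ gives the lower bound $\sqrt{2(1-2\eta)\log|J|}-o(a)$. Letting $\eta\to0$ proves (15).

By (15), some inactive lag has $\hat\sigma_yT(k)\ge a-o_P(a)$. Taking $\epsilon_k=-\operatorname{sign}\theta_k$ on the active set, we find an active lag with

$$\hat\sigma_yT(k)=|\sqrt\lambda(a+b)-b|+o_P(a)\le\max\{\sqrt\lambda,1-\sqrt\lambda\}\,a+o_P(a).$$

This active lag ranks below an inactive one. □

**Remark 10.** Part (b) applies to some channel for every $n$ and $\rho$ with $n\rho^2\le1$. Take consecutive taps with Rudin–Shapiro signs, which satisfy $|\sum_{j\le n}\epsilon_je^{ij\omega}|\le5\sqrt n$ (Rudin 1959). Then $\kappa\le25$. The constant in (6) is thus optimal for test (2) at every signal-to-noise ratio.

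## 6. IMPLEMENTATION

The running averages $f_N(k)$, $D_N(k)$ and $\hat\sigma_y^2$ are updated as in Gustafsson (1997). Only the threshold changes.

**Algorithm 1.** Keep lag $k$ if $f_N(k)^2>x^2\hat\sigma_y^2D_N(k)/N$, with $x$ chosen as follows.

- For exact detection under the assumptions of Theorem 9(a), take $x^2=2(1+\varepsilon)^2\log d$.
- For large-sample level at most $\alpha_0$ on every channel, take $x^2=2\log d+4\log(10/\alpha_0)$.

The second choice follows from Remark 4 and $2Q(x)\le e^{-x^2/2}$. Neither choice requires knowledge of $n$ or of the ghosts. Ghosts double the coefficient of $\log(1/\alpha_0)$ and leave that of $\log d$ unchanged.

## 7. APPLICATION TO ECHO DETECTION

Let $d=100$ and $\tau=10^{-6}$, so that $x\approx5.73$. Take a noise-free channel with two equal taps an even distance apart. Their midpoint alone gives $\alpha\ge2Q(x/\sqrt2)\approx5\cdot10^{-5}$, fifty times the nominal level.

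The example of Gustafsson (1997) has taps $6,-5,-1.5$ at lags $10,51,71$, with $\sigma^2=16$. Lag 61 is a ghost, and its limiting variance is raised by $15/79.25\approx19\%$. The penalty $\sigma_y^2\log N/\sqrt N$ proposed there falls below the square of the weakest tap only at $N\approx1.8\cdot10^5$. With $d=100$, formula (6) gives $N_*\approx720$. This last figure is an asymptotic guide, not a finite-sample guarantee.

## 8. CONCLUSIONS

For white Gaussian input and noise, the worst large-sample level of the diagonal test is governed by $\tau+\sqrt{\tau n/d}$. Symmetric echo patterns can raise a small nominal level to nearly its square root. They do not raise the first-order sample size for exact detection of weak taps, which is (6). The logarithmic factor and the factor $n^\varepsilon$ that separate the two sides of (5) remain to be settled.
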